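# Length-Scale Collapse in Squared Exponential Hilbert Space Gaussian Processes on a Fixed Computational Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Hilbert space Gaussian processes (HSGPs) are commonly fitted on a modest enlargement of the observation window, with the length-scale learned from the data. Their convergence theory instead lets the computational domain grow. We study the posterior when the domain stays fixed.

The setting is one-dimensional Gaussian regression on a regular design, with a squared exponential kernel, independent hyperpriors satisfying mild conditions, and $K$ basis functions, where $\log n\ll K\le n^{1/4}$. The true curve is any entire function that is not odd about both artificial boundaries. This includes almost every path of the exact prior.

We prove that the posterior length-scale $\rho$ collapses at rate $(\log n)^{-1/2}$. The curve is still recovered at a nearly parametric rate. However, for data from the exact model, the interior error in its $q$th derivative exceeds that of the exact posterior by a factor of order at least $(\log\log n)^{q+1/2}$. For light-tailed amplitude priors we obtain exact limits. The quantity $\rho^2\log n$ converges to an elliptic expression in the size of the domain alone, the local posterior covariance given the hyperparameters is a sine kernel with explicit bandwidth, and the integrals of the curve satisfy a Bernstein–von Mises theorem.

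## 1 Introduction

An HSGP replaces a stationary Gaussian process by a sine expansion on an interval that contains the data (Solin and Särkkä, 2020). The analyst chooses the half-width $L$ of this interval and the number $K$ of basis functions. The basis does not depend on the covariance parameters, so these are cheap to infer. Practical calibration rules then use the inferred length-scale to judge whether $L$ and $K$ were adequate (Riutort-Mayol et al., 2023).

Jensen and Hoffmann (2026) use this representation for a *differential ensemble*, which consists of an observed curve (the anchor), its derivatives and its repeated integrals. In their squared exponential simulations, a basis calibrated for the anchor recovers the integrals almost as well as the exact process, loses a little on the anchor, and has up to several times the exact error on the second derivative. They describe this as under-resolution, mention boundary error as well, and ask for a posterior error theory that allows inferred hyperparameters.

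We give such a theory for a fixed domain, and find a mechanism that produces this ordering even when the basis is ample. Every basis function is odd about the artificial boundaries. A squared exponential model extrapolates beyond the data, to a distance that grows with the sample size and the length-scale. Once this distance reaches a boundary, the data contradict the imposed symmetry. The posterior responds by shortening the length-scale. The fitted curve then has too many degrees of freedom, and differentiation amplifies the noise they carry.

Our results concern regular designs, entire true curves that lack the boundary symmetry, the hyperpriors of Assumption 3, and $\log n\ll K\le n^{1/4}$.

1. We prove that $\rho$ is of exact order $(\log n)^{-1/2}$ under the posterior. For light-tailed amplitude priors we find the constant. It does not depend on the true curve, the noise level, the priors or $K$.
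2. We show that the interior error in the $q$th derivative is at least of order $(\log n)^{q+1/2}/\sqrt n$. On data from the exact model, the exact posterior achieves $(\log n/\log\log n)^{q+1/2}/\sqrt n$. No deterministic nonincreasing choice of spectral weights lets the posterior mean escape the lower bound on the joint error of the curve and that derivative.
3. For light-tailed amplitude priors, we find the joint local covariance of all derivative levels given the hyperparameters, and prove that the integral levels remain asymptotically calibrated in $L^2$.

### 1.1 Related work

Solin and Särkkä (2020) prove covariance convergence as the domain and the frequency cutoff grow. Barnett et al. (2024) and Zhu and Li (2026) give exponential error bounds for equispaced Fourier and Dirichlet expansions. Jensen and Hoffmann (2026) prove finite-grid posterior convergence, and Jensen (2026) proves Wasserstein convergence under shape constraints, both for fixed data and hyperparameters. Avron et al. (2017) and Shustin and Avron (2022) compare regularized kernel matrices in a relative sense, which is also the form of our Lemma 5. These results give conditions under which an approximation is accurate. To our knowledge, none describes the hierarchical posterior when the boundary error persists.

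For the exact squared exponential model, van der Vaart and van Zanten (2009) prove adaptive contraction with a random length-scale. Qaqish et al. (2026) and Pramanick and Karvonen (2026) study estimation of the kernel parameters. The collapse found here is caused by the approximation.

Several of our tools have precedents. Approximation by trigonometric series on a larger interval is the Fourier extension problem (Huybrechs, 2010). The range of stable analytic extrapolation is studied by Demanet and Townsend (2019) and, through weighted potential theory, by Batenkov et al. (2019). Our map (2) is a Cauchy integral of the type used by Douglas and Kazakov (1993), whose phase transition also governs nonintersecting Brownian bridges between walls (Liechty and Wang, 2017). Deriving sine-kernel limits from extremal problems follows Lubinsky (2009), and proving a Bernstein–von Mises theorem in a weak norm follows Castillo and Nickl (2013).

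Section 2 states the results, Section 3 compares them with the published simulations, and Section 4 discusses their scope. The Supplementary Material contains all proofs.

## 2 Methods

**Notation.** The observation window is $I=[-1,1]$ and the computational domain is $[-L,L]$. Put
$$\omega_j=\frac{j\pi}{2L},\qquad \phi_j(t)=L^{-1/2}\sin\{\omega_j(t+L)\}.$$
We write $J$ for a fixed compact interval of positive length in $(-1,1)$. The complete elliptic integrals of modulus $k\in(0,1)$ are $\mathsf K$ and $\mathsf E$, and those of modulus $\sqrt{1-k^2}$ are $\mathsf K'$ and $\mathsf E'$. An event holds *with posterior probability tending to one* if its posterior probability converges to one in probability under the law of the data.

### 2.1 The hierarchical finite-basis model

The data are $Y_i=f_*(t_i)+\epsilon_i$, $i=1,\dots,n$, with independent $N(0,\sigma_*^2)$ errors. The fitted model has amplitude, length-scale and noise parameters $\theta=(\alpha,\rho,\sigma)$:
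$$Y_i\mid f,\theta\sim N(f(t_i),\sigma^2),\qquad f=\sum_{j=1}^K\beta_j\phi_j,\qquad \beta_j\mid\theta\sim N(0,s_j),\qquad s_j=\sqrt{2\pi}\,\alpha^2\rho\,e^{-\rho^2\omega_j^2/2}.$$
The observations and the coefficients are each conditionally independent. The *exact model* instead gives $f$ the centered Gaussian process prior with covariance $\alpha^2\exp\{-(s-t)^2/(2\rho^2)\}$.

The ensemble levels are the derivatives $f^{(q)}$ and the repeated integrals $\mathcal I^pf$ taken from $-1$. Independent integration constants are not updated by these data, so we omit them.

**Assumption 1 (Design and basis).** The point $t_i$ lies in the $i$th of $n$ equal closed subintervals of $I$. The half-width $L>1$ is fixed, $K/\log n\to\infty$, and $K\le n^{1/4}$.

**Assumption 2 (True curve).** The function $f_*$ is entire and real on $\mathbb R$. At least one of $x\mapsto f_*(L+x)$ and $x\mapsto f_*(-L+x)$ is not odd.

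Every nonzero polynomial satisfies Assumption 2. So does almost every path of the exact prior, whatever its length-scale.

**Assumption 3 (Hyperprior).** The parameters $\alpha,\rho,\sigma$ have independent priors that do not depend on $n$.

- The prior of $\alpha$ is any distribution on $(0,\infty)$.
- The prior of $\rho$ has a density $\pi_\rho$ with $\liminf_{x\downarrow0}x^4\log\pi_\rho(x)\ge0$.
- The support of the prior of $\sigma$ is a compact subset of $(0,\infty)$ containing $\sigma_*$.

Lognormal, gamma and inverse gamma length-scale priors all qualify. The exact limits need one further condition.

**Assumption 4 (Light amplitude tail).** As $x\to\infty$, $(\log x)^{-2}\log P(\alpha>x)\to-\infty$.

This covers fixed, bounded, half-normal and gamma amplitudes. It excludes half-$t$ and lognormal amplitudes.

### 2.2 Collapse of the length-scale

Define
$$X(k)=\frac{k\mathsf K}{\mathsf K-\mathsf E},\qquad T(k)=\pi\,\frac{k^2\mathsf K\mathsf K'-(\mathsf K-\mathsf E)\mathsf E'}{(\mathsf K-\mathsf E)^2}.\tag{1}$$
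The function $X$ decreases strictly from $\infty$ to $1$, and $T$ is positive (Section S.2). Let $k_*$ solve $X(k_*)=L$, and put $T_*=T(k_*)$.

**Theorem 1 (Length-scale collapse).** *Suppose Assumptions 1–3 hold.*

*(i) There are constants $0<c<C$ such that $c\le\rho^2\log n\le C$ with posterior probability tending to one.*

*(ii) If Assumption 4 also holds, then for every $\varepsilon>0$,*
$$|\rho^2\log n-T_*|\le\varepsilon$$
*with posterior probability tending to one.*

The proof is in Section S.3.

Informally, a model with $\rho^2\log n=T(k)$ extrapolates as far as $\pm X(k)$. In part (ii), the posterior selects the length-scale at which this range just touches the boundary. For narrow padding, (1) gives $\sqrt{T_*}\sim\pi(L-1)/\sqrt2$ as $L\downarrow1$.

Part (i) has a consequence for calibration. Any check that $L$ exceeds a fixed multiple of a posterior quantile of $\rho$ is passed with probability tending to one, however small the padding is.

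### 2.3 Errors in the curve and its derivatives

The short length-scale lets the model fit the curve, at a cost that increases with the derivative order.

**Theorem 2 (Error by derivative order).** *Suppose Assumptions 1–3 hold, and fix an integer $q\ge0$. There are $c,C>0$ such that, with posterior probability tending to one,*
$$c\,\frac{(\log n)^{q+1/2}}{\sqrt n}\le\|f^{(q)}-f_*^{(q)}\|_{L^2(J)}\le C\,\frac{(\log n)^{q+1}}{\sqrt n}.$$
*The posterior mean satisfies the lower bound with probability tending to one.*

The next result shows that hyperparameter inference alone causes neither the collapse nor the loss.

**Proposition 1 (Exact posterior).** *Use the design of Assumption 1 and hyperpriors of the form in Assumption 3. Draw the true hyperparameters and $f_*$ from the exact hierarchical prior. Then the exact posterior is consistent for $\rho$. For each $q\ge0$ there is a constant $C$ such that, with exact posterior probability tending to one,*
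$$\|f^{(q)}-f_*^{(q)}\|_{L^2(J)}\le\frac C{\sqrt n}\Big(\frac{\log n}{\log\log n}\Big)^{q+1/2}.$$

On such data, and with the same hyperprior, the HSGP therefore loses a factor of order at least $(\log\log n)^{q+1/2}$. The loss persists for a smaller basis and for other monotone spectral densities.

**Proposition 2 (Other spectral weights).** *Use the design and domain of Assumption 1, suppose Assumption 2 holds, and let $\sigma=\sigma_*$. Fix $q\ge0$. There is $c>0$ such that, for all large $n$, all $1\le K\le n^{1/4}$ and all deterministic weights $s_1\ge\dots\ge s_K>0$, the posterior mean $m$ satisfies*
$$\mathbb E\Big[\|m-f_*\|_{L^2(I)}^2+\|m^{(q)}-f_*^{(q)}\|_{L^2(J)}^2\Big]\ge c\,\frac{(\log n)^{2q+1}}n.$$

These three results are proved in Section S.4.

### 2.4 Limits for the differential ensemble

For $k\in(0,1)$, put $b=\pi/(\mathsf K-\mathsf E)$ and $a=kb$. On the upper half-plane, let $R(u)=\{(a^2-u^2)(b^2-u^2)\}^{1/2}$, with the branch that is positive on $(-a,a)$. Define
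$$z(u)=\frac{R(u)}\pi\int_0^a\frac{s^2\,ds}{R(s)(s^2-u^2)}.\tag{2}$$
The boundary values of $z$ increase from $0$ to $1$ on $[b,\infty)$. Take $k=k_*$. For $|t|<1$, let $u_t\ge b$ solve $z(u_t)=|t|$, and define the *local bandwidth*
$$\Omega_n(t)=\frac{u_t}{T_*}\log n.$$

**Theorem 3 (Local covariance).** *Suppose Assumptions 1–4 hold. Fix $t\in(-1,1)$, real $x,y$, integers $p,q\ge0$ and $\varepsilon>0$, and write $\Omega=\Omega_n(t)$. With posterior probability tending to one, $\theta$ satisfies*
$$\left|\frac{n\operatorname{Cov}\{f^{(p)}(t+x/\Omega),\,f^{(q)}(t+y/\Omega)\mid Y,\theta\}}{2\sigma_*^2\,\Omega^{p+q+1}}-\partial_x^p\partial_y^q\frac{\sin(x-y)}{\pi(x-y)}\right|\le\varepsilon.$$

In particular, the conditional posterior variance of $f^{(q)}(t)$ is asymptotic to
$$\frac{2\sigma_*^2\,\Omega_n(t)^{2q+1}}{\pi(2q+1)\,n}.\tag{3}$$
The marginal posterior is a mixture of normal laws with this variance. Every credible interval is therefore asymptotically at least as long as the central normal interval of the same level based on (3). The basis size does not appear in (3).

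For the integrals, let $\widehat F(t)=(2/n)\sum_{t_i\le t}Y_i$, and let $\mathbb B$ be standard Brownian motion on $I$ with $\mathbb B(-1)=0$.

**Theorem 4 (Integral levels).** *Under Assumptions 1–4, the posterior law of $\sqrt n(\mathcal I^1f-\widehat F)$ converges weakly in $L^2(I)$, in probability, to the law of $\sqrt2\,\sigma_*\mathbb B$.*

By Donsker's theorem, this is also the limiting sampling law of $\sqrt n(\widehat F-\mathcal I^1f_*)$. The boundary thus has no first-order effect on the first integral. The higher integrals follow jointly by continuous mapping. Theorems 3 and 4 are proved in Section S.5.

## 3 Comparison with the published simulations

The table lists four squared exponential configurations from Table 1 of Jensen and Hoffmann (2026), all with $n=50$ and $\sigma_*=0.1$. We computed the cutoff $\omega_K$ from their reported basis sizes and range factors. The column $\rho_L$ is $\{T_*/\log(n/\sigma_*^2)\}^{1/2}$, which is asymptotically equivalent to the length-scale in Theorem 1(ii). The last column divides their second-derivative error by that of their exact reference.

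| True $\rho$ | Rule | $L$ | $\omega_K$ | $\sqrt{T_*}$ | $\rho_L$ | Error ratio |
|---|---|---|---|---|---|---|
| 0.35 | HSGP | 1.21 | 29.9 | 0.47 | 0.16 | 2.26 |
| 0.35 | T-f | 2.32 | 18.3 | 2.94 | 1.01 | 1.14 |
| 0.65 | HSGP | 1.62 | 14.5 | 1.38 | 0.47 | 4.58 |
| 0.65 | T-f | 4.27 | 7.7 | 7.50 | 2.57 | 1.23 |

In each pair, the less accurate fit has the higher frequency cutoff, which is hard to reconcile with a lack of resolution. The large errors occur in the two rows where $\rho_L$ is below the true length-scale. This agreement is only suggestive, because the sample is small, their bases are chosen adaptively, and their hyperprior differs from ours.

## 4 Discussion

In the setting studied here, the inferred length-scale eventually reflects the computational domain and the sample size, whatever length-scale generated the curve. The effect is easy to miss. The curve is fitted at a nearly parametric rate, and length-scale checks on the domain are passed. With a light-tailed amplitude prior, the integrals are calibrated and further basis functions leave the limits unchanged. A more informative check is to enlarge $L$, keeping the frequency cutoff, and see whether the posterior of $\rho$ moves with it.

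The results have several limits. The two bounds in Theorem 2 differ by a factor $\sqrt{\log n}$. Theorem 3 determines the conditional covariance but not the bias, so we make no claim about pointwise coverage of the curve or its derivatives. For heavy-tailed amplitude priors we obtain the order of the collapse but not its constant. Rough true curves, data-dependent bases and higher dimensions are not covered.

## S Supplementary Material

### S.1 Preliminary inequalities

The constants $c,C>0$ do not depend on $n$ or $\theta$, and $n$ is always large. Write
$$\Lambda=\log n,\qquad r=\rho\sqrt\Lambda,\qquad \tau=\sqrt{2\pi}\,\alpha^2\rho,\qquad \lambda=\frac n{2\sigma^2}\asymp n.$$
Thus $s_j=\tau e^{-\rho^2\omega_j^2/2}$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $I$. We put $\langle g,h\rangle_n=(2/n)\sum_ig(t_i)h(t_i)$ and use the same notation for the vectors $Y$ and $\epsilon$. Let $H_d$ be the span of $\phi_1,\dots,\phi_d$. For $h=\sum\beta_j\phi_j\in H_K$, put $\|h\|_\theta^2=\sum\beta_j^2/s_j$.

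The design satisfies
$$\Big|\langle g,1\rangle_n-\int_Ig\Big|\le\frac2n\int_I|g'|.\tag{S1}$$
Hence $|\|h\|_n^2-\|h\|_2^2|\le4\omega_K|\beta|^2/n$ on $H_K$. Since $\|h\|_2\le|\beta|$ and $\inf_j\|\phi_j\|_2>0$, the Gram matrix $(\langle\phi_i,\phi_j\rangle_n)$ has norm at most $2$ and diagonal entries at least $c$.

With $\vartheta=\pi(t+L)/(2L)$, each $h\in H_d$ is $\sin\vartheta$ times a polynomial of degree less than $d$ in $\cos\vartheta$. Moreover, $\sin\vartheta$ is bounded away from zero on $I$. Markov's inequality and Chebyshev's growth bound therefore give, for $1\le d\le n^{1/4}$,
$$\|h'\|_\infty\le Cd^2\|h\|_\infty,\qquad \|h\|_\infty\le Cd\min(\|h\|_2,\|h\|_n),\qquad \sup_{|\zeta|\le3L}|h(\zeta)|\le e^{Cd}\|h\|_\infty.\tag{S2}$$
The middle bound holds because $|h|\ge\|h\|_\infty/2$ on an interval of length $c/d^2$. For $h\in H_K$, Cauchy–Schwarz and completion of the square give
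$$|h(x+iy)|^2\le\frac{\|h\|_\theta^2}L\sum_js_je^{2\omega_j|y|}\le C\tau(1+\rho^{-1})\|h\|_\theta^2\,e^{2y^2/\rho^2}.\tag{S3}$$

**Lemma 1.** *Fix $A>0$ and $q\ge0$. For entire $F$ that is real on $\mathbb R$, put $[F]=\sup_{|\zeta|\le2}|F(\zeta)|$. Then*
$$\|F^{(q)}\|_\infty\le C\Lambda^{2q+1}\|F\|_n+n^{-A}[F],\qquad \|F^{(q)}\|_{L^2(J)}\le C\Lambda^q\|F\|_n+n^{-A}[F],$$
*and $|\|F\|_2-\|F\|_n|\le n^{-1/2}\|F\|_n+n^{-A}[F]$.*

*Proof.* For a polynomial $p$ of degree $d\ge1$, we have $\|p'\|_\infty\le d^2\|p\|_\infty$. Its Legendre expansion gives
$$\|p\|_\infty\le(d+1)\|p\|_2,\qquad\int_I(1-x^2)^q\{p^{(q)}(x)\}^2dx\le(d+q)^{2q}\|p\|_2^2.\tag{S4}$$
By (S1), $|\|p\|_n^2-\|p\|_2^2|\le Cd^4\|p\|_2^2/n$. Apply these bounds to the Taylor polynomial of $F$ of degree $\lceil C'\Lambda\rceil$. For large $C'$, it approximates $F$ and its first $q$ derivatives on $I$ to within $n^{-A-1}[F]$. ∎

We assume from now on that $f_*$ is not odd about $L$. The other case is its mirror image. By analyticity, there are arbitrarily small $x_0>0$ with $f_*(L+x_0)+f_*(L-x_0)\ne0$. Every $\phi_j$ is odd about $L$. For each such $x_0$ there is therefore $c>0$ with
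$$\max_\pm|(f_*-h)(L\pm x_0)|\ge c\qquad\text{for all }d\text{ and all }h\in H_d.\tag{S5}$$

**Lemma 2.** *For each $\kappa>0$ there is $\delta>0$ such that $\|f_*-h\|_n\ge n^{-\kappa}$ whenever $h\in H_d$ and $d\le\delta\Lambda$.*

*Proof.* Suppose that $F=f_*-h$ has $\|F\|_n<n^{-\kappa}$, with $\delta\le1$. By (S2), $|F|\le C\Lambda n^{C\delta}$ on $|\zeta|\le3L$. Lemma 1 then gives $\|F\|_\infty\le n^{-\kappa/2}$.

Fix $x_0<L-1$ as in (S5). Let $\gamma>0$ be the smaller of the harmonic measures of $I$ at the points $L\pm x_0$ in the domain $\{|\zeta|<3L\}\setminus I$. The two-constants theorem gives $|F(L\pm x_0)|\le C\Lambda n^{C\delta-\gamma\kappa/2}$. For small $\delta$ this contradicts (S5). ∎

### S.2 Two estimates from the elliptic map

We have $1/X(k)=k\,\mathbb E_k\sin^2\varphi$, where $\varphi\in[0,\pi/2]$ has density proportional to $(1-k^2\sin^2\varphi)^{-1/2}$. These densities have a monotone likelihood ratio, so $X$ is strictly decreasing. Its limits at $0$ and $1$ are $\infty$ and $1$. In this subsection $k$ is fixed, and we write $X=X(k)$ and $T=T(k)$.

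**Lemma 3.** *The map (2) is bounded and continuous on the closed upper half-plane. It satisfies $z(-\bar u)=\overline{z(u)}$, $z(0)=X$, and $z(u)=1+O(|u|^{-2})$ at infinity. Moreover:*

*(i) On $[0,a]$, $\operatorname{Im}z=u/2$. On $(a,b)$, $z$ is imaginary and $0<\operatorname{Im}z\le a/2$. On $(b,\infty)$, $z$ is real with $z'>0$, and $z(b)=0$.*

*(ii) Everywhere, $0\le\operatorname{Re}z\le X$ and $|\operatorname{Im}z|\le a/2$.*

*(iii) The function $U(u)=2\operatorname{Im}\int_0^uz(s)\,ds$ equals $u^2/2$ on $[-a,a]$, is less than $T$ on $(-b,b)$, and equals $T$ for real $|u|\ge b$. For $\eta\ge0$,*
$$U(\xi+i\eta)\le\min\Big\{T,\ \frac{\xi^2-(|\xi|-a)_+^2}2\Big\}+2X\eta.\tag{S6}$$

*Proof.* With $g(s)=s/\sqrt{b^2-s^2}$, formula (2) reads
$$z(u)=\frac{R(u)}{2\pi}\int_{-a}^a\frac{g(s)\,ds}{(s-u)\sqrt{a^2-s^2}}.$$
Add and subtract $g(u)$ in the numerator, and use $\int_{-a}^a\{(s-u)\sqrt{a^2-s^2}\}^{-1}ds=i\pi/\sqrt{a^2-u^2}$. This gives $z=iu/2+RZ_0$, where $Z_0$ is holomorphic in $|u|<b$ and real on the real axis. Together with (2), it proves continuity and the first claim in (i). The symmetry follows from (2). The values at $0$ and $\infty$ follow from $\int_0^aR^{-1}ds=\mathsf K/b$ and $\int_0^as^2R^{-1}ds=b(\mathsf K-\mathsf E)$.

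On $(a,b)$ we have $R=-i|R|$, so $z$ is imaginary with positive imaginary part. Put $\delta=\sqrt{u^2-a^2}$ and $v=\sqrt{a^2-s^2}$. Since $|R(u)|/R(s)\le\delta/v$ and $s^2\le as$,
$$\operatorname{Im}z(u)\le\frac a\pi\int_0^a\frac{\delta\,dv}{\delta^2+v^2}\le\frac a2.$$
On $(b,\infty)$ we have $R=-|R|$. The ratio $|R(u)|/(u^2-s^2)$ is the geometric mean of $(u^2-a^2)/(u^2-s^2)$ and $(u^2-b^2)/(u^2-s^2)$, both of which have positive derivative. This proves (i).

The function $R(uz'-z)$ extends continuously to the real axis, is real and even there, and is $O(|u|^2)$. By reflection and Liouville's theorem it is an even quadratic. Its behavior at $0$ and $\infty$ gives
$$R(u)\{uz'(u)-z(u)\}=u^2-Xab.\tag{S7}$$
Differentiation yields $z''=P(u^2)/R^3$ with $P$ affine. Since $X>1$,
$$P(0)=ab\{2ab-X(a^2+b^2)\}<0,\qquad P(a^2)=(a^2-Xab)(b^2-a^2)<0.$$
So $\operatorname{Re}z$ is even and concave on $[-a,a]$ and vanishes at $\pm a$. The bounds in (ii) thus hold on the real axis, and the maximum principle extends them to the half-plane.

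On the real axis $U'=2\operatorname{Im}z$, and in the half-plane $\partial_\eta U=2\operatorname{Re}z$. This proves (iii) with $U(b)$ in place of $T$. Finally, integration by parts and (S7) give
$$U(b)=-\int_a^bu^2\operatorname{Im}(z/u)'\,du=\int_a^b\frac{Xab-u^2}{|R(u)|}\,du=Xa\mathsf K'-b\mathsf E'=T.\qquad∎$$

Let $\mathcal G=\mathbb C\setminus\{u\in\mathbb R:|u|\le a\text{ or }|u|\ge b\}$. The rule $z(\bar u)=-\overline{z(u)}$ extends $z$ holomorphically to $\mathcal G$, and $U(\bar u)=U(u)$ extends $U$ harmonically. The difference $U-2|\operatorname{Im}u|$ is bounded. Hence
$$V(u)=2\operatorname{Im}\{uz(u)\}-U(u)$$
is bounded and harmonic on $\mathcal G$, with $dV=2\operatorname{Im}(u\,dz)$. It equals $2(\operatorname{Im}z)^2$ on the middle slit and $-T$ on the outer slits.

We use the extended maximum principle in the following form (Ransford, 1995, Theorem 3.6.9). A subharmonic function on $\mathcal G$ that is bounded above, and has upper limit at most zero at every finite boundary point, is nonpositive.

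**Lemma 4 (Continuation).** *Let $F$ be entire. Suppose that $|F(x+iy)|^2\le Me^{2y^2/\rho^2}$ for $|x|\le X$ and $|y|\le a/2$, and that $|F|^2\le Me^{-T/\rho^2}$ on $I$. Then*
$$|F(z(u))|^2\le Me^{V(u)/\rho^2}\qquad(u\in\mathcal G).$$
*In particular, for $1<x<X$ we have $|F(x)|^2\le Me^{-c_x/\rho^2}$, where $c_x>0$ depends only on $x$ and $k$.*

*Proof.* The outer slits are mapped into $I$, so the maximum principle applies to $\rho^2\log(|F\circ z|^2/M)-V$. For $\eta\ge0$, $z(i\eta)$ is real and moves from $X$ to $1$. At the first $\eta$ with $z(i\eta)=x$,
$$V(i\eta)=-2\int_0^\eta\{z(is)-x\}\,ds<0.\qquad∎$$

For a real signed measure $\mu$ on $I$, let $\|\mu\|$ be its total variation and let $\hat\mu(\omega)=\int e^{i\omega x}d\mu(x)$. Write $\Gamma(\mu)$ and $\widetilde\Gamma(\mu)$ for the exact and HSGP prior variances of $\int f\,d\mu$ at $\alpha=1$.

**Lemma 5 (Comparison).** *Suppose $X<L$, and put $E(\mu)=\widetilde\Gamma(\mu)+e^{-T/\rho^2}\|\mu\|^2$. For all sufficiently small $\rho$, all $K$ with $\rho^2\omega_K\ge a+1$, and all $\mu$,*
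$$\Gamma(\mu)\le2E(\mu),\qquad|\hat\mu(u/\rho^2)|^2\le C\rho^{-1}E(\mu)\,e^{U(u)/\rho^2}\quad(u\in\mathbb C).$$

*Proof.* Assume $\mu\neq0$, and put $\psi(\omega)=\hat\mu(\omega)e^{-\rho^2\omega^2/4}$. Let $M$ be the larger of $e^{-T/\rho^2}\|\mu\|^2$ and the maximum of $|\psi|^2$ on $[-a/\rho^2,a/\rho^2]$. Since $|\hat\mu(\omega)|\le\|\mu\|e^{|\operatorname{Im}\omega|}$, the function $\rho^2\log(|\hat\mu(u/\rho^2)|^2/M)-U(u)$ is bounded above. It is nonpositive on the slits, so
$$|\hat\mu(u/\rho^2)|^2\le Me^{U(u)/\rho^2}.\tag{S8}$$
By (S6),
$$|\psi(\xi+i\eta)|^2\le M\exp\Big\{-\frac{(\rho^2|\xi|-a)_+^2}{2\rho^2}+2X|\eta|+\frac{\rho^2\eta^2}2\Big\}.\tag{S9}$$
Cauchy's estimate gives $|\psi'|\le C\sqrt M$ on $\mathbb R$. If $|\psi|^2$ attains $M$ on $\mathbb R$, it follows that $\int|\psi|^2\ge cM$. As $\Gamma(\mu)=\rho(2\pi)^{-1/2}\int|\psi|^2$, in either case
$$M\le C\rho^{-1}\Gamma(\mu)+e^{-T/\rho^2}\|\mu\|^2.\tag{S10}$$

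We have $(\int\phi_j\,d\mu)^2=(2L)^{-1}\{|\hat\mu(\omega_j)|^2-(-1)^j\operatorname{Re}\hat\mu(\omega_j)^2\}$. By Poisson summation, the HSGP variance with $K=\infty$ equals
$$\frac\rho{\sqrt{2\pi}}\sum_{l\in\mathbb Z}(-1)^l\int_{\mathbb R}\psi(\omega)\,\psi\big((-1)^{l+1}\omega\big)\,e^{2ilL\omega}\,d\omega.$$
The term $l=0$ is $\Gamma(\mu)$. For $l\ne0$, shift the contour to $\operatorname{Im}\omega=2\operatorname{sign}(l)(|l|L-X)/\rho^2$. By (S9), the term has modulus at most $CM\rho^{-1}e^{-2(|l|L-X)^2/\rho^2}$. The modes $j>K$ contribute at most $C\rho\sum_{j>K}|\psi(\omega_j)|^2\le CMe^{-1/(2\rho^2)}$.

With (S10), this gives, for small $\rho$,
$$|\widetilde\Gamma(\mu)-\Gamma(\mu)|\le\tfrac12\{\Gamma(\mu)+e^{-T/\rho^2}\|\mu\|^2\}.$$
The first claim follows. The second then follows from (S8) and (S10). ∎

### S.3 Proof of Theorem 1

We condition on $\sigma$. All estimates are uniform over its support, so they persist after integrating it out.

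**Step 1: the marginal likelihood.** Let $\mathbf A$ be the HSGP covariance matrix at the design points, divided by $\sigma^2$. Put
$$D(\theta)=\log\det(\mathbf I+\mathbf A),\qquad \mathcal Q(h)=\lambda\|f_*-h\|_n^2+\|h\|_\theta^2,\qquad Q(\theta)=\min_{H_K}\mathcal Q.$$
Up to a factor free of $(\alpha,\rho)$, the marginal likelihood is $e^{-G/2}$, where
$$G(\theta)=D(\theta)+\min_{h\in H_K}\{\mathcal Q(h)+2\lambda\langle\epsilon,f_*-h\rangle_n\}.$$
The minimizer is the conditional posterior mean $m_\theta$.

Let $P_d$ be the projection in $\mathbb R^n$ onto the span of $f_*,\phi_1,\dots,\phi_d$. We work on the event
$$n\|P_d\epsilon\|_n^2\le C(d+\Lambda)\ \ (0\le d\le K),\qquad\big|\|\epsilon\|_n^2-2\sigma_*^2\big|\le n^{-1/4},\qquad\max_j\Big|\sum_{i\le j}\epsilon_i\Big|\le\Lambda\sqrt n.$$
Its probability tends to one, by chi-squared tail bounds and Kolmogorov's inequality.

Let $d=d(\theta)$ count the $j\le K$ with $s_j>n^{-3}$. The part of $h$ beyond mode $d$ has $\|\cdot\|_n$-norm at most $\sqrt2\,n^{-3/2}\|h\|_\theta$. Splitting $\epsilon$ by $P_d$ therefore gives
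$$2\lambda|\langle\epsilon,f_*-h\rangle_n|\le\mathcal Q(h)/2+C(d+\Lambda).$$
Consequently,
$$D+\tfrac12Q-C(d+\Lambda)\le G\le D+\tfrac32Q+C(d+\Lambda),\qquad\mathcal Q(m_\theta)\le3Q+C(d+\Lambda).\tag{S11}$$

The derivatives $e_j=\partial D/\partial\log s_j$ satisfy
$$0\le e_j\le\min(1,2\lambda s_j),\qquad\sum_je_j=N:=\operatorname{tr}\mathbf A(\mathbf I+\mathbf A)^{-1}.$$
The Gram matrix of the first $j$ modes has norm at most $2$ and trace at least $cj$. Hence $\mathbf A$ has at least $cj$ eigenvalues exceeding $cns_j$. For $j\le K$ this gives
$$D\ge cj\log(1+cns_j),\qquad N\ge cj\quad\text{if }ns_j\ge1.\tag{S12}$$

**Step 2: length-scales that fit the curve.** Fix $0<\delta<\min(T_*,1)/4$. Let $\mathcal R_\delta$ be the set where $T_*-2\delta\le r^2\le T_*-\delta$ and $\alpha$ lies in a fixed compact subset of $(0,\infty)$ of positive prior mass. By Assumption 3, $\mathcal R_\delta$ has prior mass $e^{-o(\Lambda^2)}$. We claim that
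$$Q\le C\sqrt\Lambda\quad\text{on }\mathcal R_\delta.\tag{S13}$$

Choose $k>k_*$ with $T(k)\ge T_*-\delta$. Then $X(k)<L$ and $e^{-T(k)/\rho^2}\le1/n$. Also $\rho^2\omega_K\to\infty$. Apply Lemma 5 to $\mu=\sum v_i\delta_{t_i}$, for which $\|\mu\|^2\le n|v|^2$. It shows that the exact and HSGP covariance matrices at unit amplitude satisfy $\mathbf I+\boldsymbol\Gamma\preceq3(\mathbf I+\widetilde{\boldsymbol\Gamma})$. With $\mathbf f=(f_*(t_i))_i$, it follows that
$$Q=\mathbf f^\top(\sigma^2\mathbf I+\alpha^2\widetilde{\boldsymbol\Gamma})^{-1}\mathbf f\le C\inf_F\{n\|f_*-F\|_n^2+\|F\|_{\mathcal H}^2\}.$$
Here $\mathcal H$ is the reproducing kernel Hilbert space of the exact unit-amplitude kernel on $\mathbb R$. By Steinwart et al. (2006), it consists of the entire functions, real on $\mathbb R$, for which
$$\|F\|_{\mathcal H}^2=\frac1{\pi\rho^2}\iint|F(x+iy)|^2e^{-2y^2/\rho^2}\,dx\,dy<\infty.$$

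Put $B=1+2\sqrt{T_*}$. Let $\chi$ be the convolution of $\mathbf 1_{[-B,B]}$ with the $N(0,2\rho^2)$ density, and let $p$ be the Taylor polynomial of $f_*$ of degree $\lfloor\Lambda\rfloor$. Then $\|f_*-\chi p\|_\infty\le C/n$. With $\zeta=x+iy$ and $\Delta=\operatorname{dist}(\zeta,[-B,B])$,
$$|\chi(\zeta)|^2e^{-2y^2/\rho^2}\le e^{-\Delta^2/(2\rho^2)},\qquad|p(\zeta)|^2\le C\max\Big(1,\frac{|\zeta|}{2B}\Big)^{2\Lambda}\le Ce^{\Delta^2/(4\rho^2)}.$$
The last inequality uses $B^2\ge4r^2$ and the fact that $\Delta\ge|\zeta|/2$ when $|\zeta|\ge2B$. Integration gives $\|\chi p\|_{\mathcal H}^2\le C/\rho$, which proves (S13).

On $\mathcal R_\delta$ we also have $d\le C\Lambda$, and Hadamard's inequality gives $D\le\sum_j\log(1+2\lambda s_j)\le C\Lambda^2$. Thus, for some constant $M_0$, the prior integral of $e^{-G/2}$ is at least $e^{-M_0\Lambda^2}$.

**Step 3: the order of the length-scale.** By Step 2, the set $\{G>(2M_0+2)\Lambda^2\}$ has posterior mass at most $e^{-\Lambda^2}$. Consider $\theta$ outside this set.

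Since $\|h\|_n^2\le2\tau\|h\|_\theta^2$ and $\|f_*\|_n\ge c$, we have $Q\ge c\min(n,1/\tau)$. As $d\le n^{1/4}$, (S11) excludes $\tau\le n^{-2/3}$. Therefore $\ell:=\log(n\tau)\ge\Lambda/3$. Put
$$d_0=\min\big\{K,\lfloor2L\sqrt\ell/(\pi\rho)\rfloor\big\}.$$
Then $ns_j\ge e^{\ell/2}$ for $j\le d_0$, and $d\le4(d_0+1)$. By (S11) and (S12), $G\ge cd_0\ell+Q/2-C\Lambda$. It follows that
$$d_0\ell\le C\Lambda^2,\qquad Q\le C\Lambda^2,\qquad\tau\ge c\Lambda^{-2}.$$
In particular $d_0\le C\Lambda<K$.

Truncating the minimizer of $\mathcal Q$ at mode $d$ gives an element of $H_d$ within $C\Lambda/\sqrt n$ of $f_*$ in $\|\cdot\|_n$. Lemma 2 forces $d\ge c\Lambda$. Hence $d_0\asymp\Lambda$, $\ell\asymp\Lambda$ and $\rho\asymp\sqrt\ell/d_0\asymp\Lambda^{-1/2}$. We conclude that
$$\Theta_n=\{\theta:\ c\le r^2\le C,\ \ c\Lambda^{-2}\le\tau\le n^C,\ \ Q\le C\Lambda^2\}$$
has posterior mass at least $1-e^{-\Lambda^2}$. This proves (i). On $\Theta_n$, both $d$ and $N$ are at most $C\Lambda$, and $G\ge-C\Lambda$.

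**Step 4: longer length-scales are excluded.** Now impose Assumption 4. For each $\delta'>0$, the prior mass of $\Theta_n\cap\{\tau>n^{\delta'}\}$ is eventually smaller than $e^{-M\Lambda^2}$ for every $M$. Its posterior mass therefore tends to zero.

Suppose that $\theta\in\Theta_n$ has $\tau\le n^{\delta'}$ and $r^2\ge T_*+\delta$. Choose $k<k_*$ with $T(k)\le T_*+\delta$, so that $X(k)>L$. Choose $x_0$ as in (S5) with $1<L\pm x_0<X(k)$. Let $h$ minimize $\mathcal Q$, and put $F=f_*-h$.

By (S3) and Lemma 1, $\|F\|_\infty^2\le C\Lambda^4/n$. Since $e^{-T(k)/\rho^2}\ge1/n$, this bound and (S3) verify the hypotheses of Lemma 4 with $M=n^{2\delta'}$. Because $\rho^2\le C/\Lambda$, we obtain $|F(L\pm x_0)|^2\le n^{2\delta'-c}$, where $c>0$ does not depend on $\delta'$. For small $\delta'$ this contradicts (S5). Hence
$$\Theta_n^\delta=\{\theta\in\Theta_n:\ r^2\le T_*+\delta,\ |\log\tau|\le\delta\Lambda\}$$
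has posterior mass tending to one.

**Step 5: shorter length-scales are excluded.** Regard $D$ as a function of $(\log\tau,r^2)$. Consider the range $|\log\tau|\le\Lambda/2$, $c\le r^2\le2T_*$, which contains $\Theta_n^\delta$ and $\mathcal R_\delta$ when $c$ is small.

On this range, (S12) gives $N\ge c\Lambda$. Since $0\le e_j\le1$, we have $\sum j^2e_j\ge N^3/3$. The bound $e_j\le\min(1,2\lambda s_j)$ gives $N\le C\Lambda$ and $\sum j^2e_j\le C\Lambda^3$. Thus
$$0\le\frac{\partial D}{\partial\log\tau}\le C\Lambda,\qquad-\frac{\partial D}{\partial r^2}=\frac1{2\Lambda}\sum_j\omega_j^2e_j\asymp\Lambda^2.$$
Let $D_*$ be the value of $D$ at $\tau=1$, $r^2=T_*$. By (S11) and (S13), with constants independent of $\delta$,
$$G\ge D_*+c(T_*-r^2)_+\Lambda^2+\tfrac12Q-C\delta\Lambda^2\ \text{ on }\Theta_n^\delta,\qquad G\le D_*+C\delta\Lambda^2\ \text{ on }\mathcal R_\delta.$$
As $\mathcal R_\delta$ has prior mass $e^{-o(\Lambda^2)}$, the posterior concentrates where $c(T_*-r^2)_++Q/(2\Lambda^2)\le3C\delta$. Since $\delta$ is arbitrarily small,
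$$r^2\to T_*,\qquad\frac{\log\tau}\Lambda\to0,\qquad\frac Q{\Lambda^2}\to0\tag{S14}$$
in posterior probability. This proves (ii). ∎

### S.4 Proofs of the error bounds

We remain on the event of Step 1. Given $Y$ and $\theta$, the posterior is Gaussian with mean $m_\theta$ and precision form
$$\mathcal B(g,h)=\lambda\langle g,h\rangle_n+\langle g,h\rangle_\theta.$$
The mean satisfies $\mathcal B(m_\theta,g)=\lambda\langle Y,g\rangle_n$ for all $g\in H_K$. For $\theta\in\Theta_n$, with $\mathbb E_\theta$ denoting the conditional posterior expectation,
$$\mathcal Q(m_\theta)\le3Q+C\Lambda,\qquad\mathbb E_\theta\,\lambda\|f-m_\theta\|_n^2=N\le C\Lambda,\qquad\mathbb E_\theta\|f-m_\theta\|_\theta^2\le K.\tag{S15}$$
By (S3), $[f-f_*]\le n^C(1+\|f\|_\theta)$. The remainder terms in Lemma 1 are therefore negligible for $F=f-f_*$.

**Lemma 6 (Low frequencies are not shrunk).** *There is $\delta>0$ with the following property. Fix $A>0$ and finitely many functions $\chi\in C_c^\infty(-L,L)$. Consider the functions $g(x)=\chi(x)\cos(\xi x+\varphi)$ with $|\xi|\le\delta\Lambda$. Uniformly over these and over $\theta\in\Theta_n$, the conditionally Gaussian variables $\int_Ig(f-f_*)$ have means and covariances*
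$$\langle\epsilon,g\rangle_n+O(\Lambda^{-A}n^{-1/2}),\qquad\frac1\lambda\Big\{\int_Ig\tilde g+O(\Lambda^{-A})\Big\}.$$

*Proof.* Choose $\delta$ so that $s_j\ge n^{-1/2}$ on $\Theta_n$ whenever $\omega_j\le2\delta\Lambda$. Let $g^\circ$ be the $L^2[-L,L]$ projection of $g$ onto these modes. For the other modes $|\omega_j\pm\xi|\ge\omega_j/2$, so integration by parts makes their coefficients smaller than any power of $1/\omega_j$. Thus $\|g-g^\circ\|_{C^1}$ is smaller than any power of $1/\Lambda$, and $\|g^\circ\|_\theta\le Cn^{1/4}$.

The variables $Z(g^\circ)=\mathcal B(f-m_\theta,g^\circ)$ are centered with covariance $\mathcal B$. The equation for $m_\theta$ gives
$$\langle f-f_*,g^\circ\rangle_n=\langle\epsilon,g^\circ\rangle_n+\lambda^{-1}Z(g^\circ)-\lambda^{-1}\langle f,g^\circ\rangle_\theta.$$
Posterior variances are bounded by prior variances, so $\mathbb E_\theta\langle f,g^\circ\rangle_\theta^2\le(1+\|m_\theta\|_\theta^2)\|g^\circ\|_\theta^2$. The last term is therefore $O(\Lambda n^{-3/4})$ in root mean square.

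By (S15), Lemma 1 and (S1), replacing the left side by $\int_Ig(f-f_*)$ costs $O(\Lambda^{-A}n^{-1/2})$ in root mean square. Summation by parts and the bound on partial sums of $\epsilon$ give the same estimate for $\langle\epsilon,g-g^\circ\rangle_n$. Finally, $\lambda^{-1}\mathcal B(g^\circ,\tilde g^\circ)=\int_Ig\tilde g+O(\Lambda^{-A})$. ∎

**Proof of Theorem 2.** By (S15), $\|f-f_*\|_n\le C\Lambda/\sqrt n$ with posterior probability tending to one. Lemma 1 gives the upper bound.

For the lower bound, take a nonzero smooth $\chi$ with $0\le\chi\le1$ and support inside $J$. Put $g_j=(\chi\phi_j)^{(q)}$ for $\omega_j\le\delta\Lambda$. Integration by parts and Bessel's inequality give, for smooth $F$,
$$\|F^{(q)}\|_{L^2(J)}^2\ge\sum_j\Big(\int_Ig_jF\Big)^2.\tag{S16}$$
By Leibniz's rule, the Gram matrix of the $g_j$ has norm at most $C\Lambda^{2q}$. Its trace is at least $c\Lambda^{2q+1}$, because $\|g_j\|_2^2\sim\omega_j^{2q}\|\chi\|_2^2/(2L)$ as $j\to\infty$.

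Each $g_j$ is a combination of $q+1$ functions covered by Lemma 6, with coefficients $O(\Lambda^q)$. Hence the vector $(\int_Ig_j(f-f_*))_j$ has conditional covariance $\Sigma$ with $\operatorname{tr}\Sigma\ge c\Lambda^{2q+1}/n$ and $\|\Sigma\|\le C\Lambda^{2q}/n$. For a Gaussian vector $Z$ with this covariance and any mean, the Anderson and Chebyshev inequalities give
$$P\big(|Z|^2\le\tfrac12\operatorname{tr}\Sigma\big)\le8\|\Sigma\|/\operatorname{tr}\Sigma\le C/\Lambda.\tag{S17}$$
With (S16), this proves the lower bound for posterior draws.

For every $\theta$, we have $\|m_\theta\|_n\le\|Y\|_n\le C$, and hence $\|m_\theta\|_\infty\le CK$ by (S2). The complement of $\Theta_n$ thus contributes at most $CKe^{-\Lambda^2}$ to the posterior mean $\bar f$. Lemma 6 yields
$$\int_Ig_j(\bar f-f_*)=\langle\epsilon,g_j\rangle_n+O(\Lambda^{-1}n^{-1/2}).$$
The covariance of the Gaussian vector $(\langle\epsilon,g_j\rangle_n)_j$ satisfies the same trace and norm bounds as $\Sigma$. Applying (S17) and (S16) finishes the proof. ∎

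**Proof of Proposition 1.** An exact path has the representation
$$f_*(\zeta)=\alpha e^{-\zeta^2/(2\rho^2)}\sum_{j\ge0}\xi_j\frac{(\zeta/\rho)^j}{\sqrt{j!}},$$
with independent standard normal $\xi_j$. Almost surely, $|f_*(\zeta)|\le C'e^{C'|\zeta|^2}$ for a random constant $C'$. Let $d=\lceil4\Lambda/\log\Lambda\rceil$. Cauchy's estimate on $|\zeta|=\sqrt d$ shows that the Taylor polynomial $p$ of degree $d$ approximates $f_*$ and its first $q$ derivatives on $I$ to within $n^{-2+o(1)}$.

The least squares polynomial $\hat p$ of degree $d$ therefore satisfies $\|\hat p-p\|_n^2\le Cd/n$ with probability tending to one. By (S1) and (S4), $\hat p$ is consistent in $L^2(I)$, and
$$\|\hat p^{(q)}-f_*^{(q)}\|_{L^2(J)}\le Cd^{q+1/2}/\sqrt n$$
with probability tending to one. For a draw $f$ from the exact posterior, $(Y,f)$ has the same law as $(Y,f_*)$. The same bound thus holds with $f$ in place of $f_*$, and the triangle inequality gives the stated rate.

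Given the hyperparameters, $\mathbb E|f_*(iy)|^2=\alpha^2e^{2y^2/\rho^2}$, and the Gaussian variable $\operatorname{Re}f_*(iy)$ carries at least half of this variance. Hence $y^{-2}\log|f_*(iy)|\to\rho^{-2}$ in probability as $y\to\infty$. The true length-scale is therefore almost surely a Borel function of $f_*\in L^2(I)$. Approximate this function in probability by continuous functions, and evaluate a sufficiently slowly changing sequence of them at $\hat p$. This gives a consistent estimator of $\rho$, and the same equality in law gives posterior consistency. ∎

**Proof of Proposition 2.** Write $m=m^*+m^\epsilon$ for the responses to the signal and the noise, so that the risk splits into squared bias and variance. Take $d=\lfloor\delta\Lambda\rfloor$ from Lemma 2 with $\kappa=1/8$, and set $s_j=0$ for $j>K$.

Suppose first that $\lambda s_d\le n^{1/8}$, and put $F=f_*-m^*$. The coefficients of $m^*$ are $\lambda s_j\langle F,\phi_j\rangle_n$. By the Gram bound, the part of $m^*$ beyond mode $d$ has $\|\cdot\|_n$-norm at most $2n^{1/8}\|F\|_n$. Lemma 2 then gives $\|F\|_n\ge n^{-1/4}/3$. By (S1) and (S2),
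$$\|F\|_n^2\le\|F\|_2^2+Cn^{-1/4}\|F\|_2(1+\|F\|_2).$$
So $\|F\|_2\ge cn^{-1/4}$, and the bias alone proves the claim.

Suppose next that $\lambda s_d>n^{1/8}$. We may assume $\mathbb E\|m^\epsilon\|_2^2\le\Lambda^{2q+1}/n$, since otherwise there is nothing to prove. For $j\le d/2$, let $g_j$ be as in (S16), and let $g_j^\circ$ be its projection onto $H_d$. With $\langle\cdot,\cdot\rangle_s$ denoting the prior inner product,
$$\langle m^\epsilon,g_j^\circ\rangle_n=\langle\epsilon,g_j^\circ\rangle_n-\lambda^{-1}\langle m^\epsilon,g_j^\circ\rangle_s.$$
The covariance of $m^\epsilon$ is bounded by the prior covariance. The last term therefore has variance at most $C\Lambda^{2q}/(\lambda^2s_d)\le C\Lambda^{2q}n^{-9/8}$.

As in Lemma 6, $g_j-g_j^\circ$ is smaller than any power of $1/\Lambda$. By (S1) and (S2), $|\int_Ig_jm^\epsilon-\langle m^\epsilon,g_j^\circ\rangle_n|\le\Lambda^{-A}\|m^\epsilon\|_2$ for every fixed $A$. Hence $\operatorname{Var}\int_Ig_jm^\epsilon=\lambda^{-1}\{\|g_j\|_2^2+o(1)\}$ uniformly in $j$. Summing in (S16) completes the proof. ∎

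### S.5 Proofs of the limit theorems

Given $f$ and $Y$, the posterior of $\sigma$ is its prior weighted by $\sigma^{-n}\exp\{-n\|Y-f\|_n^2/(4\sigma^2)\}$. By (S15), $\|Y-f\|_n^2\to2\sigma_*^2$ in posterior probability. The function $\log\sigma+\sigma_*^2/(2\sigma^2)$ has its unique minimum at $\sigma_*$, which lies in the compact support of the prior. Hence $\sigma\to\sigma_*$ in posterior probability.

It therefore suffices to prove both theorems conditionally, along an arbitrary sequence $\theta\in\Theta_n$ that satisfies (S14) and $\sigma\to\sigma_*$. Along such a sequence,
$$\alpha=n^{o(1)},\qquad e^{T_*/\rho^2}=n^{1+o(1)},\qquad\rho^2\Omega_n(t)\to u_t.$$

**Proof of Theorem 3.** By reflection we may take $t\ge0$. Consider a finite real combination and its symbol,
$$\mathcal Lh=\sum_lc_l\,\Omega^{-q_l-1/2}h^{(q_l)}(t+x_l/\Omega),\qquad P(\xi)=\sum_lc_l(i\xi)^{q_l}e^{i\xi x_l}.$$
The precision form $\mathcal B$ gives
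$$\lambda\operatorname{Var}(\mathcal Lf\mid Y,\theta)=\sup\big\{(\mathcal Lh)^2:\ h\in H_K,\ \|h\|_n^2+\lambda^{-1}\|h\|_\theta^2\le1\big\}.\tag{S18}$$
We show that (S18) tends to $(2\pi)^{-1}\int_{-1}^1|P|^2$. The theorem then follows by polarization.

*Upper bound.* Let $h$ be admissible in (S18). By (S3) and Lemma 1, $\|h\|_2\le1+o(1)$, and each fixed derivative of $h$ is bounded on $I$ by a power of $\Lambda$. Lemma 4 with $k=k_*$ and $M=n^{1+o(1)}$ gives
$$|h(\pm z(u))|^2\le n^{o(1)}e^{\{V(u)+T_*\}/\rho^2}.$$

Near $t$, the map $z$ has a holomorphic inverse $u(\zeta)$ that is real on the real axis and sends points of the first quadrant to the upper half-plane. For $t>0$ this follows from $z'(u_t)>0$. For $t=0$ it follows because $z^2$ is holomorphic at $b$ with positive derivative and $\operatorname{Re}z\ge0$. Since $dV=2\operatorname{Im}(u\,dz)$, the value of $V+T_*$ at $u(x+iy)$ is $2\int_0^y\operatorname{Re}u(x+is)\,ds$. Also $h(\bar\zeta)=\overline{h(\zeta)}$. For each $\varepsilon>0$ there is therefore a small $\delta>0$ such that
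$$|h(x+iy)|\le n^{o(1)}e^{(1+\varepsilon)\Omega|y|}\qquad(|x-t|\le\delta,\ |y|\le\delta).$$

Put $w(\zeta)=\exp\{-\varepsilon\Omega(\zeta-t)^2/\delta\}$ and $\Phi=hw\chi$. Here $\chi$ is smooth, takes values in $[0,1]$, is supported in $I$, and equals one on $[t-\delta,t+\delta]$. Let $|\xi|\ge(1+3\varepsilon)\Omega$. In $\hat\Phi(\xi)=\int\Phi(x)e^{-i\xi x}dx$, replace the segment $[t-\delta,t+\delta]$ by the other three sides of a rectangle of height $\delta$, on the side where the exponential decays. On these sides the integrand is at most
$$n^{o(1)}\exp\big\{-\varepsilon\Omega\big(|y|+(x-t)^2/\delta\big)\big\}\le n^{o(1)}e^{-\varepsilon\delta\Omega}.$$
The final bound also holds on the rest of the support of $\chi$, so $|\hat\Phi(\xi)|\le n^{-c}$.

Integration by parts gives $|\hat\Phi(\xi)|\le\Lambda^{C_j}|\xi|^{-j}$ for every $j$. Taking the geometric mean of the two bounds shows that these frequencies contribute $o(1)$ to every fixed derivative of $\Phi$. Cauchy–Schwarz and Plancherel on the remaining frequencies give
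$$(\mathcal L\Phi)^2\le\frac1{2\pi}\int_{|\xi|\le1+3\varepsilon}|P|^2+o(1),\qquad\|\Phi^{(j)}\|_\infty=O(\Omega^{j+1/2}).$$
At the points $t+x_l/\Omega$ we have $h=\Phi/w$, with $w\to1$ and $(1/w)^{(j)}=O(\Omega^{j/2})$. Hence $\mathcal Lh=\mathcal L\Phi+o(1)$, uniformly in $h$. Letting $\varepsilon\downarrow0$ gives the upper bound.

*Lower bound.* Let $g$ be real, with $\|g\|_{L^2(\mathbb R)}=1$ and $\hat g\in C_c^\infty(-1,1)$. Put
$$\Psi(x)=\Omega^{1/2}g\big(\Omega(x-t)\big)\,e^{-(x-t)^2/(2\rho^2)}.$$
Since $\rho\Omega\to\infty$, we have $\|\Psi\|_n\to1$ and $\mathcal L\Psi\to(2\pi)^{-1}\int P\hat g$. Moreover, $\Psi$ is entire with $[\Psi]\le n^C$. We claim that
$$\min_{h\in H_K}\{\lambda\|\Psi-h\|_n^2+\|h\|_\theta^2\}\le n^{1-c}.\tag{S19}$$
Given (S19), the minimizer satisfies $\|h\|_n^2+\lambda^{-1}\|h\|_\theta^2\to1$. By (S3) and Lemma 1, it also satisfies $\mathcal Lh-\mathcal L\Psi\to0$. Inserting it in (S18) and optimizing over $g$ proves the lower bound.

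It remains to prove (S19). Its left side equals
$$\sup_{v\neq0}\frac{(\int\Psi\,d\mu)^2}{\alpha^2\widetilde\Gamma(\mu)+\sigma^2|v|^2},\qquad\mu=\sum_iv_i\delta_{t_i}.\tag{S20}$$
The function $\Psi$ is a superposition, of total mass $O(\Omega^{1/2})$, of the functions
$$\Psi_u(x)=e^{iux/\rho^2-(x-t)^2/(2\rho^2)},\qquad|u|\le u^\circ,$$
for a fixed $u^\circ<u_t$. We have
$$\int\Psi_u\,d\mu=\frac1{\sqrt{2\pi}\,\rho}\int_{\mathbb R}\hat\mu\Big(\frac{u+s}{\rho^2}\Big)e^{-ist/\rho^2-s^2/(2\rho^2)}\,ds.$$
Shift $s$ to $s-i\eta$, and apply Lemma 5 with a modulus $k>k_*$. Writing $U_k$ and $E_k$ for the corresponding quantities, we obtain
$$\Big(\int\Psi\,d\mu\Big)^2\le n^{o(1)}E_k(\mu)\,e^{\Xi_k/\rho^2},\qquad\Xi_k=\sup_{|u|\le u^\circ,\ s\in\mathbb R}\Big\{U_k(u+s+i\eta)-2\eta t+\eta^2-\frac{s^2}2\Big\}.$$

We check that $\Xi_{k_*}<T_*$ for some small $\eta>0$. Fix $u^\dagger\in(u^\circ,u_t)$.

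- If $|u+s|>u^\dagger$, then (S6) bounds the expression by $T_*+2L\eta+\eta^2-(u^\dagger-u^\circ)^2/2$. This is less than $T_*$ for small $\eta$.
- At each real $\xi$ with $|\xi|\le u^\dagger$, Lemma 3 gives either $U(\xi)<T_*$, or else $U(\xi)=T_*$ and $\partial_\eta U=2z(|\xi|)<2t$. Since $U\le T_*$ on $\mathbb R$ and $\partial_\eta U$ is continuous, compactness gives $\max_{|\xi|\le u^\dagger}\{U(\xi+i\eta)-2\eta t+\eta^2\}<T_*$ for small $\eta>0$.

Fix such an $\eta$. As $k\to k_*$, the maps (2) converge pointwise and are uniformly bounded by Lemma 3(ii). Thus $U_k\to U_{k_*}$ locally uniformly, and (S6) then gives $\Xi_k\to\Xi_{k_*}$.

Since $|v|^2\ge\|\mu\|^2/n$, the denominator in (S20) is at least $n^{-(1-T(k)/T_*)_+-o(1)}E_k(\mu)$. So (S20) is at most
$$n^{\Xi_k/T_*+(1-T(k)/T_*)_++o(1)}.$$
For $k$ close enough to $k_*$, this proves (S19). ∎

**Proof of Theorem 4.** Put $\nu_j=(2j-1)\pi/4$. The functions $\psi_j(x)=\cos\{\nu_j(x+1)\}$ form an orthonormal basis of $L^2(I)$, as do the functions $\sin\{\nu_j(x+1)\}$.

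Let $S_n(t)=(2/n)\sum_{t_i\le t}\epsilon_i$. Then $\widehat F=\mathcal I^1f_*+S_n+O(1/n)$ uniformly. In the sine basis, the coordinates of $\sqrt n\{\mathcal I^1(f-f_*)-S_n\}$ are
$$W_j=\frac{\sqrt n}{\nu_j}\Big\{\int_I\psi_j(f-f_*)-\langle\epsilon,\psi_j\rangle_n\Big\}.$$
Apply Lemma 6 with $\chi=1$ on $I$. Any fixed finite set of the $W_j$ converges in law to independent $N(0,2\sigma_*^2/\nu_j^2)$ variables. Also, $\mathbb E_\theta W_j^2\le C/\nu_j^2$ whenever $\nu_j\le\delta\Lambda$. The remaining coordinates satisfy
$$\sum_{\nu_j>\delta\Lambda}W_j^2\le\frac{2n\|f-f_*\|_2^2}{\delta^2\Lambda^2}+2n\sum_{\nu_j>\delta\Lambda}\frac{\langle\epsilon,\psi_j\rangle_n^2}{\nu_j^2}.$$
By (S15) and Lemma 1, the first term has conditional expectation at most $C(Q+\Lambda)/\Lambda^2$, which tends to zero by (S14). The second term does not depend on $\theta$ and has sampling expectation $O(1/\Lambda)$.

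The tails of the expansion are therefore uniformly negligible, and the limit law is that of
$$\sqrt2\,\sigma_*\sum_{j\ge1}\frac{\xi_j}{\nu_j}\sin\{\nu_j(x+1)\},$$
with independent standard normal $\xi_j$. This is the Karhunen–Loève expansion of $\sqrt2\,\sigma_*\mathbb B$. ∎
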